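# The Sharp Separation Threshold for Dynamic Subgroup Identification in Covariate-adjusted Response-adaptive Randomization Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When several patient subgroups share the largest treatment effect, a trial should report all of them. Li, Wang and Wei (2024) proved that a covariate-adjusted response-adaptive randomization (CARA) design can recover this tie set from $N$ participants, provided that the number $m$ of subgroups is fixed and the other subgroups trail by polynomially more than $N^{-1/2}$. We determine how much separation is actually required. For any diverging $m$ with $m\log m=o(N)$, we derive an explicit threshold $\Delta_N^*$ with two properties: (i) Above $(1+\epsilon)\Delta_N^*$, a CARA design with a bounded number of stages recovers the whole tie set with probability tending to one. It needs only a moment of order greater than two, and it is not given the gap, the best effect or the variances. (ii) Below $(1-\epsilon)\Delta_N^*$, the worst-case success probability of every design obeying the same treatment budget tends to zero. The threshold shows that a quarter of the discretionary cost of Neyman allocation performs as well as an unlimited budget. We also establish asymptotic normality for the treatment effect of the identified set.

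## 1 Introduction

Precision medicine requires knowing which patients gain most from a treatment. The answer may consist of several subgroups, and a finely stratified population offers many candidates. If the treatment is expensive, the trial must also decide which candidates receive the limited supply.

Li, Wang and Wei [1] formulated this task within CARA experiments. Their main result (Theorem 1 there) is that a bootstrap merging rule identifies the set of best subgroups consistently. It assumes a fixed number of subgroups and finite fourth moments. Its proof also uses their Assumption 3: the gap $\Delta$ between the best subgroups and the rest satisfies $N^\delta\Delta\to\infty$, where $\delta<1/2$, and their algorithm takes $\delta=1/4$. The result does not say which gaps permit identification, or whether another adaptive design could do better.

We answer both questions. Our contributions are the following.

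1. On the design side, we give a multi-stage strategy that spends each subgroup's treatment allowance early and moves a few ambiguous subgroups to their most informative remaining allocation. Its identification rule learns the best effect and the number of ties from the data (Section 4).
2. On the theoretical side, we find the exact separation threshold, including its constant, for a growing number of subgroups. Our design attains it (Theorem 1), and no fully sequential design can improve on it (Theorem 2). For fixed $m$, the same procedure weakens both the gap condition and the moment condition of [1]. Inference on the merged effect remains valid (Theorem 3).

Our setting belongs to the CARA literature [2, 3]. The nearest designs are those of [1] and of Wei, Ma and Wang [4], which steer the allocation toward a static oracle for a fixed collection of subgroups. Near-tie sets were also used by Wei, Zhou, Zheng and Wang [5]. Our benchmark is instead the class of all adaptive designs.

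The problem is also related to support recovery. For non-adaptive Gaussian observations with a known null level, Butucea, Ndaoud, Stepanova and Tsybakov [6] showed that recovering $k$ signals among $m$ requires $\sqrt{2\log k}+\sqrt{2\log(m-k)}$ standard errors. When measurements can be moved freely between coordinates, the cost of sparse recovery is governed by $\log k$ [7, 8, 9]; see [10] for non-sparse problems. In a CARA trial, treatments can be moved between subgroups but participants cannot, and every control assignment uses up a participant who might have been treated. Our threshold quantifies this restriction, and it can strictly exceed the bounds suggested by both earlier settings (Section 6).

Finally, we borrow several ideas from sequential analysis. Lalitha and Javidi [11] showed that extra sampling on rare paths improves error exponents. The independent-increments structure of an adaptively allocated two-sample comparison is due to Robbins and Siegmund [12]. Our acceptance rule follows the principle of Hoeffding's universal test [13], and stagewise studentization comes from Zhang, Janson and Murphy [14].

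## 2 Formulation of CARA

Participants $i=1,\dots,N$ have covariates $X_i$ and potential outcomes $Y_i(0),Y_i(1)$. We assign $D_i\in\{0,1\}$ and observe $Y_i=Y_i(D_i)$ immediately. The covariate space is divided into subgroups $\mathcal S_1,\dots,\mathcal S_m$ with known proportions $p_j$. Both $m\ge2$ and the data distribution may depend on $N$. Write $n=N/m$.

Let $\mu_{jd}$ and $\sigma_{jd}^2$ be the mean and variance of $Y_i(d)$ in subgroup $j$, and put

$$\tau_j=\mu_{j1}-\mu_{j0},\qquad \theta=\max_j\tau_j,\qquad \mathbb V_j(e)=\frac1{p_j}\Big(\frac{\sigma_{j1}^2}{e}+\frac{\sigma_{j0}^2}{1-e}\Big).$$

Before participant $i$ arrives, a design chooses $e_{i1},\dots,e_{im}$ from the earlier records and any independent randomization. If $X_i\in\mathcal S_j$, then $D_i=\mathbb 1(U_i\le e_{ij})$, where $U_i$ is a fresh uniform variable. Fix $0<c_2<c_1<1$ with $c_2<1/2$. A design is *admissible* if, for every history,

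$$c_2\le e_{ij}\le1-c_2,\qquad \frac1N\sum_{i=1}^N\sum_{j=1}^m p_je_{ij}\le c_1. \tag{1}$$

These are the feasibility and resource constraints of [1], with the first imposed on every assignment. The number of updates is unrestricted.

## 3 Design objective for best subgroups identification

Fix a tolerance $0\le\zeta_N=o(n^{-1/2})$. The tie set is $\mathcal T_1=\{j:\theta-\tau_j\le\zeta_N\}$, and $k=|\mathcal T_1|$. Our objective is to have $\mathbb P(\hat{\mathcal T}_1=\mathcal T_1)\to1$ at the smallest possible gap. We allow $k\le m^\beta$ for a fixed $\beta\in(0,1]$, so that $\beta=1$ places no restriction on ties.

**Information.** Write each assignment probability as $e(h)=c_2+(1-2c_2)h$ with $h\in[0,1]$. After $i$ participants, the *state* of subgroup $j$ is

$$(u_j(i),v_j(i))=\frac1N\sum_{i'\le i}(h_{i'j},\,1-h_{i'j}).$$

The budget in (1) becomes $\sum_jp_ju_j(N)\le\bar u$, where $\bar u=\min\{1,(c_1-c_2)/(1-2c_2)\}$. In state $(u,v)$, the difference in means has nominal variance $1/\{nI_j(u,v)\}$, where

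$$I_j(u,v)=mp_j\left(\frac{\sigma_{j1}^2}{(1-c_2)u+c_2v}+\frac{\sigma_{j0}^2}{c_2u+(1-c_2)v}\right)^{-1},\qquad I_j(0,0)=0.$$

Define

$$F_j(u)=I_j(u,1-u),\qquad J_j(v)=\max_{0\le u\le1-v}F_j(u),\qquad J_j^*=J_j(0).$$

Thus $J_j(v)$ bounds the final information once the second coordinate has reached $v$. Let $u_j^*$ maximize $F_j$. Then $e_j^{\rm Ney}=e(u_j^*)$ is the Neyman allocation truncated to $[c_2,1-c_2]$.

**The threshold.** For $0\le I\le J$ and $J>0$, let

$$\Psi(I,J)=\begin{cases}\big(\sqrt{J-I}+\sqrt{\beta J-I}\big)^2/J^2,& I\le\beta J/(1+\beta),\\ \beta/I,&\text{otherwise},\end{cases}$$

$$R_j(u)=\max\Big\{\Psi(0,J_j^*),\ \max_{0\le v\le1-u}\Psi\big(I_j(u,v),J_j(v)\big)\Big\}.$$

Our design problem and the resulting threshold are

$$r_N^*=\min\Big\{\max_jR_j(u_j):\ u\in[0,1]^m,\ \sum_jp_ju_j\le\bar u\Big\},\qquad \Delta_N^*=\sqrt{\frac{2r_N^*\,m\log m}{N}}. \tag{2}$$

The following interpretation is not used in the proofs. At gap $\sqrt{2r\log m/n}$, about $m^{\beta-rI}$ best subgroups still look like inferior ones after information $I$. Unless $rI\ge\beta$, the remaining information must separate them from about $m$ inferior subgroups, which requires $\sqrt{r(J-I)}\ge1+\sqrt{\beta-rI}$. The value $\Psi(I,J)$ is the smallest $r$ meeting either condition, and $R_j(u)$ is its largest value along the path that spends the allowance $u$ first.

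## 4 Proposed design: Dynamic subgroup identification with promotion

### 4.1 Proposed design strategy

Choose an integer $T\ge2$ and a sequence $L\ge\log m$ with $L\to\infty$ and $L/n\to0$. We use Stages $0,1,\dots,T+1$, each of size $\lfloor N/(T+2)\rfloor$, and add any remaining participants to the last. Set

$$N'=T\Big\lfloor\frac N{T+2}\Big\rfloor,\qquad \lambda=\sqrt{\frac{2mL}{N'}},\qquad \eta=\frac1T,\qquad b=\Big\lfloor\frac{\bar u}{3T^2\max_jp_j}\Big\rfloor .$$

In Algorithms 1 and 2, outcomes are clipped to $[-B,B]$, where $B=1/\{\lambda\log(1/\lambda)\}$. Undefined means are set to zero, zero or undefined standard deviations are set to one, and ties in rankings are broken by index.

Within the algorithms, the state counts only Stages $1,\dots,T$, each of which adds $(h,1-h)/T$. Let $\hat\tau_{jt}$ be the difference in means of subgroup $j$ over Stages $1,\dots,t$. A hat on a quantity from Section 3 means that the Stage 0 variance estimates have been plugged in.

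> **Algorithm 1: CARA design with promotion**
>
> **Stage 0 (Initialization).**
> 1. Treat with probability $c_2$, and compute the sample means $\hat\mu_{jd}$ and standard deviations $\hat\sigma_{jd}$.
> 2. Solve the plug-in version of (2), choosing a solution with $\hat u_j\le\hat u_j^*$ for all $j$.
>
> **Stages $t=1,\dots,T$ (Allocation and review).**
>
> 3. For an unpromoted subgroup, use $h=1$ if $t\le(T-1)\hat u_j$ and $h=0$ otherwise. For a promoted subgroup, use its value $h_j$.
> 4. If $t<T$ and $b\ge1$, rank all $m$ estimates $\hat\tau_{jt}$ and let $a_t$ be the $b$-th largest. Promote the $2b$ highest subgroups. Also promote the $b$ highest among those with $\hat\tau_{jt}<a_t-2\eta\lambda$, or all of these if there are fewer than $b$. Promotion is permanent.
> 5. For a newly promoted subgroup in state $(u,v)$, choose $h_j\in\{0,1/T,\dots,1\}$ to maximize $\hat F_j\big(u+h_j(1-t/T)\big)$.
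>
> **Stage $T+1$ (Validation).**
>
> 6. Treat with probability $c_2$.

The choice in line 2 is possible because $R_j$ is constant on $[u_j^*,1]$ (Lemma 1). At most $3bT$ subgroups are promoted, so the budget used is at most $(1-1/T)\bar u+3bT\max_jp_j\le\bar u$. The design is therefore admissible.

Identification uses each subgroup's whole trajectory. Let $\hat I_{jt}$ be $\hat I_j$ evaluated at the state after Stage $t$, with $\hat I_{j0}=0$, and let $K_j=\hat I_{jT}$. Define

$$w_{jt}=\hat I_{jt}-\hat I_{j,t-1},\qquad z_{jt}=\frac{\hat I_{jt}\hat\tau_{jt}-\hat I_{j,t-1}\hat\tau_{j,t-1}}{w_{jt}},\qquad Q_j(x)=\frac1{\lambda^2}\sum_{t=1}^Tw_{jt}(z_{jt}-x)^2 .$$

A large value of $Q_j(x)$ is evidence against $\tau_j=x$.

> **Algorithm 2: Identification of the tie set**
>
> 1. Let $\hat\jmath$ maximize the score $\hat\tau_{jT}-\lambda\sqrt{(1+\eta)/K_j}$.
> 2. Let $\hat\theta$ be the difference in means of subgroup $\hat\jmath$ in Stage $T+1$.
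> 3. Let $\hat k=\max\big\{1,\#\{j:Q_j(\hat\theta)\le\eta\}\big\}$.
> 4. Return $\hat{\mathcal T}_1=\{j:Q_j(\hat\theta)\le\eta+(\log\hat k)/L\}$.

### 4.2 Statistical inference

For a nonempty set $A$ of subgroups, put $p_A=\sum_{j\in A}p_j$ and $\tau_A=\sum_{j\in A}p_j\tau_j/p_A$. Using unclipped outcomes, define

$$\phi_i=\frac1{p_A}\sum_{j\in A}\left[p_j(\hat\mu_{j1}-\hat\mu_{j0})+\mathbb 1_{(X_i\in\mathcal S_j)}\left\{\frac{D_i(Y_i-\hat\mu_{j1})}{e_{ij}}-\frac{(1-D_i)(Y_i-\hat\mu_{j0})}{1-e_{ij}}\right\}\right].$$

Let $\bar\phi_t$ be the Stage $t$ average and $s_t$ its usual standard error. Set

$$\tilde\tau_A=\frac{\sum_{t=2}^T\bar\phi_t/s_t}{\sum_{t=2}^T1/s_t},\qquad \widehat{\rm se}_A=\frac{\sqrt{T-1}}{\sum_{t=2}^T1/s_t}.$$

We report the interval $\tilde\tau_A\pm\Phi^{-1}(1-\alpha/2)\,\widehat{\rm se}_A$ with $A=\hat{\mathcal T}_1$.

## 5 Theoretical investigation

**Assumption 1 (Regularity conditions).** The vectors $(X_i,Y_i(0),Y_i(1))$ are i.i.d. For constants $q>2$, $0<\underline\sigma\le\bar\sigma$ and $C_q>\bar\sigma^q\,\mathbb E|\mathcal N(0,1)|^q$, we have $\sigma_{jd}\in[\underline\sigma,\bar\sigma]$ and $\mathbb E[|Y_i(d)|^q\mid X_i\in\mathcal S_j]\le C_q$.

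**Assumption 2 (Subgroup sizes).** For a constant $\kappa>0$, we have $\kappa\le mp_j\le1/\kappa$. Moreover, $m\log m=o(N)$.

**Assumption 3 (No isolated hardest subgroup).** For every $a>0$,
$$\liminf_{N\to\infty} \frac1m\#\{j:J_j^*\le(1+a)\min_lJ_l^*\}>0.$$

The lower bound on $C_q$ ensures that the model contains Gaussian outcomes. Assumption 3 is used only for the converse. It holds, for example, if $(mp_j,\sigma_{j0},\sigma_{j1})$ takes finitely many values, each on a non-vanishing fraction of the subgroups.

Given the proportions and variances, let $\mathcal P_N(\beta,\Delta)$ contain all distributions satisfying Assumption 1 for which $k\le m^\beta$ and $\theta-\tau_j\ge\Delta$ for every $j\notin\mathcal T_1$.

**Theorem 1 (Identification above the threshold).** *Under Assumptions 1 and 2, Algorithms 1 and 2 have the following properties.*

*(a) Suppose $m\to\infty$ and take $L=\log m$. For each $\epsilon\in(0,1)$ there is a $T_0$, depending only on $\epsilon,\beta,c_1,c_2$ and the constants in the assumptions, such that for every fixed $T\ge T_0$,*

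$$\inf_{P\in\mathcal P_N(\beta,(1+\epsilon)\Delta_N^*)}\mathbb P(\hat{\mathcal T}_1=\mathcal T_1)\to1 .$$

*(b) For bounded or unbounded $m$ and any fixed $T\ge2$, the same convergence holds over $\mathcal P_N(1,\Delta_N)$ whenever $\Delta_N\sqrt{n/L}\to\infty$.*

Part (b) gives the conclusion of Theorem 1 in [1] under weaker hypotheses. For fixed $m$, $L$ may diverge arbitrarily slowly, so the gap need only exceed $N^{-1/2}$ by a prescribed, arbitrarily slowly growing factor. Part (a) is the main improvement, and the next theorem shows that its constant is exact.

**Theorem 2 (Optimality over all CARA designs).** *Under Assumptions 1–3, if $m\to\infty$, then for each $\epsilon\in(0,1)$,*

$$\sup_{\text{design},\ \hat{\mathcal T}}\ \inf_{P\in\mathcal P_N(\beta,(1-\epsilon)\Delta_N^*)}\mathbb P(\hat{\mathcal T}=\mathcal T_1)\to0 .$$

*The supremum covers all admissible designs and all identification rules, even those given $\theta$, the gap and the variances.*

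Thus neither this extra knowledge nor updating after every participant can lower the threshold.

**Corollary 1 (Role of the budget).** *Let Assumptions 1 and 2 hold with $m\to\infty$.*

*(a) Put $\chi=\beta/(1+\sqrt\beta)^2\le1/4$. If $c_1-c_2\ge\chi\sum_jp_j(e_j^{\rm Ney}-c_2)$, then*

$$\Delta_N^*=(1+\sqrt\beta)\sqrt{\frac{2\log m}{N}\max_j\mathbb V_j(e_j^{\rm Ney})},$$

*which is the threshold with no resource constraint.*

*(b) Suppose $p_j=1/m$, the variances do not depend on $j$ or $N$, and $\bar u<u^*$. Dropping the index $j$,*

$$\frac{\beta}{F(\bar u)}<r_N^*=R(\bar u)<r^{\rm fix}:=\frac{(1+\sqrt\beta)^2}{F(\bar u)}.$$

*For designs whose probabilities are fixed in advance, Theorem 2 holds with $r^{\rm fix}$ in place of $r_N^*$.*

**Theorem 3 (Asymptotic normality).** *Along any sequence of distributions covered by Theorem 1,*

$$(\tilde\tau_{\hat{\mathcal T}_1}-\tau_{\mathcal T_1})/\widehat{\rm se}_{\hat{\mathcal T}_1}\xrightarrow{d}\mathcal N(0,1).$$

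*In case (a) with $\beta<1$, there is a constant $C$, independent of $T$, such that with probability tending to one,*

$$N\,\widehat{\rm se}^2_{\hat{\mathcal T}_1}\le\Big(1+\frac CT\Big)\frac{\sum_{j\in\mathcal T_1}p_j^2\,\mathbb V_j(e_j^{\rm Ney})}{p_{\mathcal T_1}^2}.$$

The last fraction is the minimum of the asymptotic variance formula in [1] over all allocations in $[c_2,1-c_2]^m$, including those that violate the budget.

## 6 A worked comparison

Consider equally sized subgroups with unit variances, so that a constant assignment probability $e$ gives information $e(1-e)$. A threshold constant $r$ corresponds to a sample size of $2rm\log m/\Delta^2$. The following values come directly from Corollary 1.

| $\beta$ | $c_2$ | $c_1$ | Non-adaptive lower bound $r^{\rm fix}$ | Adaptive $r_N^*$ | Unlimited budget |
|---|---|---|---|---|---|
| $1/4$ | 0.05 | 0.10 | 25 | 9 | 9 |
| $1$ | 0.02 | 0.14 | 33.2 | 16 | 16 |

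In the first row, treating 10% of participants adaptively matches treating half of them. Any non-adaptive design with the same budget needs at least $25/9$ times as many participants.

The budget does matter when it is small. If $\beta=1$ and $c_2<c_1=0.05$, then $r_N^*>\beta/F(\bar u)>21$. Here $r_N^*$ strictly exceeds both the fixed-sample constant $16$, the analogue of [6], and the constant $\beta/F(\bar u)$, the analogue of the sequential bound in [8].

## 7 Discussion

We have determined the separation at which a budget-constrained CARA experiment can identify all of its best subgroups. Two limitations remain.

First, the results are first-order asymptotics for the procedure of Section 4. They do not analyze the bootstrap rule of [1], and we have not studied finite-sample performance. The number of stages in our proof grows as $\epsilon$ decreases.

Second, we assume known subgroup proportions of comparable size, and the initial allocation uses the bound $k\le m^\beta$. Taking $\beta=1$ is always permitted. We do not know whether one allocation can be optimal for every $\beta$ at once when the variances differ across subgroups.

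## References

[1] Y. Li, J. Wang and W. Wei. Dynamic subgroup identification in covariate-adjusted response-adaptive randomization experiments. *NeurIPS*, 2024.

[2] F. Hu and W. F. Rosenberger. *The Theory of Response-Adaptive Randomization in Clinical Trials*. Wiley, 2006.

[3] L.-X. Zhang, F. Hu, S. H. Cheung and W. S. Chan. Asymptotic properties of covariate-adjusted response-adaptive designs. *Annals of Statistics*, 35, 2007.

[4] W. Wei, X. Ma and J. Wang. Adaptive experiments toward learning treatment effect heterogeneity. arXiv:2312.06883.

[5] W. Wei, Y. Zhou, Z. Zheng and J. Wang. Inference on the best policies with many covariates. *Journal of Econometrics*, article 105460, 2023.

[6] C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 46, 2018.

[7] J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57, 2011.

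[8] M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory*, 60, 2014.

[9] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 20, 2014.

[10] Y. Xing and G. Fellouris. Signal recovery with multistage tests and without sparsity constraints. arXiv:2211.02764.

[11] A. Lalitha and T. Javidi. On error exponents of almost-fixed-length channel codes and hypothesis tests. arXiv:2012.00077.

[12] H. Robbins and D. Siegmund. Sequential tests involving two populations. *Journal of the American Statistical Association*, 69, 1974.

[13] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36, 1965.

[14] K. W. Zhang, L. Janson and S. A. Murphy. Inference for batched bandits. *NeurIPS*, 2020.

[15] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

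# Technical Appendix

## A Notations and lemmas

We argue along an arbitrary sequence of distributions or designs, which yields the stated uniformity. Constants $C$ never depend on $N$ or $T$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with $T$ fixed, and are uniform in $j$.

We use the Bernstein–Freedman inequality [15]: if a martingale starts at zero, has increments bounded in absolute value by $a$, and has total conditional variance at most $w$, then its maximum exceeds $y>0$ with probability at most

$$\exp\{-y^2/(2w+2ay/3)\}. \tag{3}$$

For $0\le I\le J$ and $r>0$, define

$$G(I,J;r)=rI+\big(\sqrt{r(J-I)}-1\big)_+^2 .$$

**Lemma 1.** *(a) The ratio $G(I,J;r)/r$ is nondecreasing in $r$, and $r=\Psi(I,J)$ is the unique solution of $G(I,J;r)=\beta$. The function $\Psi$ is continuous, strictly decreasing in $I$ and nonincreasing in $J$. It satisfies $\Psi\le\beta/I$, and $J\Psi\ge1$ if $I=0$ or $\beta=1$.*

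*(b) Let $mp_j\in[\kappa,1/\kappa]$ and $\sigma_{jd}\in[\underline\sigma/2,2\bar\sigma]$. Then $I_j$ is homogeneous of degree one, and away from the origin its partial derivatives lie between two positive constants. The values of $F_j,J_j,R_j$ and $r_N^*$ also lie between two positive constants. The function $F_j$ is increasing on $[0,u_j^*]$, and $F_j$ and $J_j$ are $C$-Lipschitz. The functions $I_j,J_j,R_j$ are uniformly continuous jointly in their arguments and in $(mp_j,\sigma_{j0},\sigma_{j1})$. Finally, $R_j$ is nonincreasing and equals $\Psi(0,J_j^*)=(1+\sqrt\beta)^2/J_j^*$ on $[u_j^*,1]$.*

**Lemma 2.** *Under Assumptions 1 and 2 and Algorithm 1, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ on which $\hat\mu_{jd}-\mu_{jd}=o(1)$ and $\hat\sigma_{jd}-\sigma_{jd}=o(1)$. For each fixed $\delta>0$ and all large $N$,*

$$\mathbb P\big(\mathcal E\cap\{Q_j(\tau_j)>x+\delta\}\big)\le e^{-(x+\delta/2)L}\quad\text{for all }j\text{ and }x\in[0,1].$$

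**Lemma 3.** *Under Assumptions 1–3, for each $\epsilon\in(0,1)$ there is a $\gamma>0$ such that, for all large $N$, every $u$ feasible in (2) has at least $\gamma m$ indices with $R_j(u_j)\ge(1-\epsilon/2)r_N^*$.*

## B Proof of Lemma 1

(a) We have $G/r=I+(\sqrt{J-I}-r^{-1/2})_+^2$. This is nondecreasing in $r$, so $G=\beta$ has exactly one solution.

If $I\ge\beta J/(1+\beta)$, then $r=\beta/I$ satisfies $r(J-I)\le1$ and is that solution. Otherwise put $s=I/J$ and $\sqrt{rJ}=\sqrt{1-s}+\sqrt{\beta-s}$. Since $(1-s)(\beta-s)\ge s^2$, we have $r(J-I)\ge1$, and hence
$$G=(\sqrt{rJ}-\sqrt{1-s})^2+s=\beta.$$
The two formulas agree on their common boundary, so $\Psi$ is continuous.

Clearly $G$ is nondecreasing in $J$. Also $G=rJ-f(r(J-I))$, where $f(y)=y-(\sqrt y-1)_+^2$ is strictly increasing. Thus $G$ is strictly increasing in $I$, and the monotonicity of $\Psi$ follows. The remaining claims follow from $rI\le G\le rJ$ and $\Psi(0,J)=(1+\sqrt\beta)^2/J$.

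(b) Write $I_j=mp_j\,xy/(x+y)$, where $x=\{(1-c_2)u+c_2v\}/\sigma_{j1}^2$ and $y=\{c_2u+(1-c_2)v\}/\sigma_{j0}^2$. The partial derivatives of $xy/(x+y)$ are $y^2/(x+y)^2$ and $x^2/(x+y)^2$. They are at most one, and they are bounded below because $x/y$ is bounded above and below. This gives the bounds and the Lipschitz properties.

The function $1/F_j$ is strictly convex, so $F_j$ increases up to $u_j^*$ and $J_j(v)=F_j(\min\{u_j^*,1-v\})$. Joint uniform continuity follows from the maximum theorem and compactness.

Increasing $u$ increases $I_j(u,v)$ and shrinks the range of $v$, so $R_j$ is nonincreasing. If $u\ge u_j^*$, then $J_j(v)=J_j^*$ throughout that range, and $R_j(u)=\Psi(0,J_j^*)$. ∎

## C Proof of Lemma 2

**Step 1 (Clipping).** We have $\lambda\asymp\sqrt{L/n}\to0$, $B\lambda\to0$ and $B^{1-q}=o(\lambda)$. Let $\tilde Y_i(d)$ be the clipped outcome and $\tilde\mu_{jd}$ its subgroup mean. Clipping changes the mean by at most $C_qB^{1-q}=o(\lambda)$ and the second moment by at most $C_qB^{2-q}=o(1)$.

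**Step 2 (The event $\mathcal E$).** For each stage, each $j$ and $d$, and each deterministic $h\in\{0,1/T,\dots,1\}$, put $D_i^h=\mathbb 1(U_i\le e(h))$ and consider the stage sums

$$\sum_i\mathbb 1(X_i\in\mathcal S_j,D_i^h=d)\,\{\tilde Y_i(d)-\tilde\mu_{jd}\}^\ell,\qquad \ell=0,1,2 .$$

Each has independent terms. By (3), outside an event of probability $2e^{-2L}$, it differs from its expectation by

- $O(\sqrt{nL}+BL)=O(n\lambda)$ when $\ell=0,1$;
- $O(B\sqrt{nL}+B^2L)=o(n)$ when $\ell=2$.

Let $\mathcal E$ be the event that all these bounds hold. There are $O(m)$ sums and $me^{-2L}\to0$, so $\mathbb P(\mathcal E)\to1$. The expected counts are of order $n$, which gives the claims about $\hat\mu_{jd}$ and $\hat\sigma_{jd}$.

**Step 3 (A deterministic schedule).** Fix $j$ and a schedule $\mathbf h\in\{0,1/T,\dots,1\}^T$. Let $I_t$ be the true information after Stage $t$ under this schedule. Let $\xi_t$ be the difference between the two cumulative sums with $\ell=1$, each divided by its expected cumulative count.

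The two arms are uncorrelated, because their summands are centered and have disjoint supports. For $t\le t'$, it follows that

$${\rm Cov}(\xi_t,\xi_{t'})=(1+o(1))\frac{m}{N'I_{t'}} .$$

By Lemma 1, $I_t-I_{t-1}\ge1/(CT)$. Consequently the vector $W^{\mathbf h}$ with coordinates

$$W_t^{\mathbf h}=\sqrt{\frac{N'}m}\;\frac{I_t\xi_t-I_{t-1}\xi_{t-1}}{\sqrt{I_t-I_{t-1}}}$$

has covariance matrix tending to the identity. It is a sum of independent centered vectors of norm $O(B/\sqrt n)$.

Since $B\sqrt{L/n}\to0$, inequality (3) gives $\mathbb P(a^\top W^{\mathbf h}>\sqrt{2yL})\le e^{-yL(1-o(1))}$, uniformly over unit vectors $a$ and bounded $y>0$. A union bound over a sufficiently fine finite net of the unit sphere yields

$$\mathbb P\big(\|W^{\mathbf h}\|^2/(2L)>x+0.9\delta\big)=O\big(e^{-(x+0.8\delta)L}\big),\qquad x\in[0,1].$$

**Step 4 (The realized schedule).** On $\mathcal E$, for whichever schedule is realized, $\xi_t=O(\lambda)$, $\hat\tau_{jt}-\tau_j=\xi_t+o(\lambda)$ and $\hat I_{jt}=I_t+o(1)$. Hence $Q_j(\tau_j)=\|W^{\mathbf h}\|^2/(2L)+o(1)$. A union bound over the $(T+1)^T$ schedules completes the proof, because $L\to\infty$ absorbs constant factors. ∎

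## D Proof of Lemma 3

Suppose first that $\max_jR_j(1)\ge(1-\epsilon/4)r_N^*$. Since $R_j(u_j)\ge R_j(1)=(1+\sqrt\beta)^2/J_j^*$, the claim follows from Assumption 3 with $1+a=(1-\epsilon/4)/(1-\epsilon/2)$.

Otherwise, suppose that a feasible $u$ has fewer than $\gamma m$ such indices. Replace these coordinates by $1$. The objective in (2) is now at most $(1-\epsilon/4)r_N^*$, and the cost is at most $\bar u+\gamma/\kappa$.

Multiply every coordinate by $\bar u/(\bar u+\gamma/\kappa)$. This restores feasibility and moves each coordinate by at most $\gamma/(\kappa\bar u)$. By Lemma 1(b), for a sufficiently small constant $\gamma$ the objective stays below $r_N^*$. This contradicts (2). ∎

## E Proof of Theorem 1

In this section, all effects and estimates are measured in units of $\lambda$.

The estimate $\hat\tau_{jt}$ is the $w$-weighted average of $z_{j1},\dots,z_{jt}$. Let $\hat\tau_{jt}^+$ be the weighted average of the remaining terms. The Cauchy–Schwarz and triangle inequalities give

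$$Q_j(x)\ge\hat I_{jt}(\hat\tau_{jt}-x)^2+(K_j-\hat I_{jt})(\hat\tau^+_{jt}-x)^2,\qquad0\le t\le T, \tag{4}$$

$$\big|\sqrt{Q_j(x)}-\sqrt{Q_j(x')}\big|\le\sqrt{K_j}\,|x-x'|, \tag{5}$$

where terms of zero weight are omitted. By Lemma 2 and union bounds, with probability tending to one, $\mathcal E$ holds and

$$\max_jQ_j(\tau_j)\le1+\eta,\qquad\max_{j\in\mathcal T_1}Q_j(\tau_j)\le\frac{\log k}L+\frac\eta2 . \tag{6}$$

Call $j$ *typical* if $Q_j(\tau_j)\le\eta/2$ and $\max_t|\hat\tau_{jt}-\tau_j|\le\eta/2$. By (4) and Lemma 2 with $x=0$ and $\delta$ small, $\max_j\mathbb P(j\text{ is atypical})\to0$.

Fix $j_0$ with $\tau_{j_0}=\theta$. By Markov's inequality, we may assume that $j_0$ and at least half of $\mathcal T_1$ are typical. In part (a), $b$ is of order $m$, so we may also assume that fewer than $b/2$ subgroups are atypical.

**Part (a).** Put $g=(1+\epsilon/2)\sqrt{r_N^*}$, which lies between two positive constants. Since $N'/N\to T/(T+2)$, for large $T$ and then large $N$ we have $g>5\eta$ and $\theta-\tau_j\ge g$ for all $j\notin\mathcal T_1$. Also $\theta-\tau_j=o(1)$ for $j\in\mathcal T_1$.

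**Step 1 (Ambiguous subgroups are promoted).** We claim that a subgroup still unpromoted after review $t$ satisfies

$$\hat\tau_{jt}\le\theta-g+\eta,\qquad\text{or else}\qquad\beta=1\ \text{ and }\ \hat\tau_{jt}\ge\theta-3\eta . \tag{7}$$

Typical members of $\mathcal T_1$ have estimates within $\eta$ of $\theta$. All other typical subgroups have estimates at most $\theta-g+\eta$.

If $k\le3b/2$, fewer than $2b$ estimates exceed $\theta-g+\eta$, and all of those subgroups are promoted. This case applies for all large $N$ when $\beta<1$.

If $k>3b/2$, more than $b$ estimates are at least $\theta-\eta$ and fewer than $b$ exceed $\theta+\eta$. Hence $|a_t-\theta|\le\eta$. Every subgroup with an estimate in $(\theta-g+\eta,\,a_t-2\eta)$ is atypical. There are fewer than $b$ of these, and they are the highest below $a_t-2\eta$, so all are promoted. This proves (7).

**Step 2 (Enough information remains).** Let $t_j\in\{0,\dots,T-1\}$ be the last review after which $j$ is unpromoted, with $t_j=0$ if it is promoted at the first review. Let $(u,v)$ be its state at that time, and put $I_j^\circ=\hat I_{jt_j}$.

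Either $v=0$ or $u=u_j^\circ:=\lfloor(T-1)\hat u_j\rfloor/T$. In both cases,

$$\Psi(I_j^\circ,\hat J_j(v))\le\hat R_j(u_j^\circ),\qquad|u_j^\circ-\hat u_j|\le2/T .$$

One stage later, the state $(u',v')$ satisfies $u'\le\hat u_j^*$ and $v'\le v+1/T$. Since $\hat F_j$ increases on $[0,u']$, its maximum over $[u',1-v']$ is $\hat J_j(v')$. If $j$ is promoted, line 5 of Algorithm 1 searches this interval on a grid of mesh at most $1/T$. If $j$ is never promoted, the interval is a single point. In either case,
$$\hat J_j(v)-C/T\le K_j\le\hat J_j(v).$$

By Lemmas 1 and 2, $\max_j\hat R_j(\hat u_j)=r_N^*+o(1)$. Uniform continuity therefore gives $\Psi(I_j^\circ,K_j)\le(1+\epsilon/2)r_N^*$ for all $j$, once $T$ and then $N$ are large. Lemma 1(a) now yields

$$g^2\ge(1+\epsilon/2)\,\Psi(I_j^\circ,K_j),\qquad G(I_j^\circ,K_j;g^2)\ge(1+\epsilon/2)\beta . \tag{8}$$

**Step 3 (Inferior subgroups do not fit $\theta$).** We show that, for large $T$,

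$$Q_j(\theta)>\beta+2\eta\qquad\text{for all }j\notin\mathcal T_1 . \tag{9}$$

Fix such a $j$, and abbreviate $I=I_j^\circ$, $K=K_j$ and $z=\hat\tau^+_{jt_j}$. Then $|z-\theta|+|z-\tau_j|\ge g$.

Suppose that $t_j=0$ or that the first alternative in (7) holds at $t_j$. By (4) and (6), $\sqrt{K-I}\,|z-\tau_j|\le\sqrt{1+\eta}$. Applying (4) at $\theta$, and then (8),

$$Q_j(\theta)\ge I(g-\eta)^2+\big(g\sqrt{K-I}-\sqrt{1+\eta}\big)_+^2\ge(1+\epsilon/2)\beta-C\eta .$$

This exceeds $\beta+2\eta$ for large $T$.

Otherwise $\beta=1$ and $\hat\tau_{jt_j}-\tau_j\ge g-3\eta$. If (9) failed, (4) would give $\sqrt{K-I}\,|z-\theta|\le\sqrt{1+2\eta}$, and so

$$Q_j(\tau_j)\ge I(g-3\eta)^2+\big(g\sqrt{K-I}-\sqrt{1+2\eta}\big)_+^2\ge1+\epsilon/2-C\eta .$$

For large $T$, this contradicts (6).

**Step 4 (Estimating $\theta$).** By (4) with $t=T$ and (6), every $j\notin\mathcal T_1$ has score at most $\tau_j\le\theta-g$.

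If $\beta<1$, then (7) shows that $j_0$ is promoted at the first review, so $I^\circ_{j_0}=0$. For every $\beta$, Lemma 1(a) and (8) thus give $K_{j_0}g^2\ge1+\epsilon/2$. The score of $j_0$ is therefore at least

$$\theta-\eta-g\sqrt{\frac{1+\eta}{1+\epsilon/2}},$$

which exceeds $\theta-g$ for large $T$. Hence $\hat\jmath\in\mathcal T_1$.

Stage $T+1$ is independent of $\hat\jmath$. In the present units, its difference in means has sampling error $O_p(L^{-1/2})$ and clipping bias $o(1)$. Thus $\hat\theta=\theta+o_p(1)$.

**Step 5 (The final cutoff).** By (5), (6) and (9), with probability tending to one, $Q_j(\hat\theta)>\beta+\eta$ for all $j\notin\mathcal T_1$. Uniformly over $j\in\mathcal T_1$, we have $Q_j(\hat\theta)=Q_j(\tau_j)+o_p(1)$.

The count $\hat k$ therefore includes every typical member of $\mathcal T_1$ and no inferior subgroup, so $k/2\le\hat k\le k$. The final cutoff lies between $(\log k)/L+\eta-o(1)$ and $\beta+\eta$. By (6), it accepts exactly $\mathcal T_1$.

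**Part (b).** Now $\Delta_N/\lambda\to\infty$, while the $K_j$ lie between two positive constants. By (4) and (6), $\min_{j\notin\mathcal T_1}Q_j(\theta)\to\infty$. The score of $j_0$ is $\theta-O(1)$, whereas every inferior score is at most $\theta-\Delta_N/\lambda$. Hence $\hat\jmath\in\mathcal T_1$ and $\hat\theta=\theta+o_p(1)$ as in Step 4. Step 5 applies with $\beta$ replaced by $1$, because $\log k\le L$. ∎

## F Proof of Theorem 2

We return to the original units. Put

$$L=\log m,\qquad r'=(1-\epsilon)r_N^*,\qquad r=(1-\epsilon)r',\qquad \Delta=\sqrt{2rL/n}=(1-\epsilon)\Delta_N^* .$$

Fix an admissible design and an identification rule.

**Step 1 (A prior).** Independently for all $j$, draw $Z_j\sim{\rm Bernoulli}(\pi)$ and $\alpha_j\sim\mathcal N(0,\rho^2)$, where $\pi=m^{\beta-1}/L$ and $\rho^2=(nL)^{-1/2}$. Given $X_i\in\mathcal S_j$, let

$$Y_i(d)\sim\mathcal N(\alpha_j+d\Delta Z_j,\ \sigma_{jd}^2).$$

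With probability tending to one, $1\le\sum_jZ_j\le m^\beta$ and $\max_j|\alpha_j|=o(1)$, since $\rho^2L\to0$. Also $\zeta_N<\Delta\to0$. The distribution then belongs to $\mathcal P_N(\beta,\Delta)$, with $\theta=\Delta$ and $\mathcal T_1=\{j:Z_j=1\}$. It suffices to show that the probability of recovering $Z$ under this prior tends to zero.

**Step 2 (Likelihood ratios).** Integrate out the $\alpha_j$. Assignment probabilities are functions of the observed history, so they cancel from likelihood ratios. The posterior $\Pi$ of $Z$ is therefore a product measure. Its odds for $Z_j=1$ are $\pi\Lambda_j(N)/(1-\pi)$, where $\Lambda_j(i)$ is the likelihood ratio of the outcomes in subgroup $j$ up to time $i$.

For a given assignment vector $D$ in subgroup $j$, the outcome density is Gaussian with mean $\Delta Z_jD$ and covariance $\Sigma={\rm diag}(\sigma^2_{jD_i})+\rho^2\mathbf 1\mathbf 1^\top$. If $A_1$ and $A_0$ are the arm counts at time $i$, the Sherman–Morrison formula gives

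$$H_j(i):=\Delta^2D^\top\Sigma^{-1}D=\Delta^2\left(\frac{\sigma_{j1}^2}{A_1}+\frac1{A_0/\sigma_{j0}^2+\rho^{-2}}\right)^{-1},$$

with $H_j(i)=0$ if $A_1=0$. Write $\log\Lambda_j(i)=M_j(i)-H_j(i)/2$.

Let $\mathcal F_i$ be generated by $Z$, the design's auxiliary randomization and the first $i$ records. The two predictive laws of a new outcome are Gaussian with a common variance, and the difference of their means depends only on the assignments. It follows that if $Z_j=0$, then conditionally on $(\mathcal F_{i-1},X_i,D_i)$,

$$M_j(i)-M_j(i-1)\sim\mathcal N\big(0,\ H_j(i)-H_j(i-1)\big). \tag{10}$$

Only the subgroup containing $X_i$ changes at time $i$.

By (3), with probability tending to one, all arm counts stay within $O(\sqrt{nL})=o(n)$ of their compensators at all times. Moreover, $\rho^{-2}=o(n)$ and $xy/(x+y)$ is Lipschitz. Hence, for some deterministic $\delta_N\to0$, the event

$$\mathcal E'=\Big\{\Big|\frac{H_j(i)}{2L}-rI_j(u_j(i),v_j(i))\Big|\le\delta_N\ \text{ for all }i,j\Big\}$$

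has probability tending to one.

**Step 3 (Many subgroups reach a difficult state).** Let $i_j$ be the first $i\in\{0,\dots,N\}$ at which

$$\Psi\big(I_j(u_j(i),v_j(i)),\,J_j(v_j(i))\big)\ge r' .$$

For large $N$, this stopping time exists whenever $R_j(u_j(N))\ge(1-\epsilon/2)r_N^*$. Indeed, if the first term defining $R_j$ attains the maximum, then $i=0$ works. Otherwise let $v^\circ\le v_j(N)$ attain the inner maximum, and consider the first $i$ with $v_j(i)\ge v^\circ$. At that time $u_j(i)\le u_j(N)$ and $v_j(i)\le v^\circ+1/N$, so Lemma 1 shows that the displayed value is at least $R_j(u_j(N))-o(1)$.

By Lemma 3, $i_j$ exists for at least $\gamma m$ subgroups on every history. Write $I$ and $J$ for the two arguments of $\Psi$ at time $i_j$, and set

$$x_j=rI,\qquad y_j=\max\{1,r(J-I)\},\qquad \nu_j=2L(y_j+2\delta_N).$$

These quantities are known at time $i_j$, and $x_j,y_j$ are bounded. Since $r\le(1-\epsilon)\Psi(I,J)$, Lemma 1(a) gives

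$$x_j+(\sqrt{y_j}-1)^2=G(I,J;r)\le(1-\epsilon)\beta . \tag{11}$$

The final information is at most $J$, so $H_j(N)-H_j(i_j)\le\nu_j$ on $\mathcal E'$.

Say that $j$ *enters* at time $i_j$ if $Z_j=0$ and $M_j(i_j)\ge-L^{3/4}$. We have $\mathbb E[H_j(N)\mid Z]\le\Delta^2Np_j/\sigma_{j1}^2=O(L)$. By Doob's inequality,

$$\mathbb P\big(Z_j=0,\ \min_iM_j(i)<-L^{3/4}\big)=O(L^{-1/2}).$$

Since $\pi\to0$ as well, Markov's inequality shows that at least $m'=\lfloor\gamma m/2\rfloor$ subgroups enter, with probability tending to one.

**Step 4 (Independent Gaussians despite adaptation).** Assign the first $m'$ entrants to slots $\ell=1,\dots,m'$ in order of entry, breaking ties by index.

If $j$ occupies slot $\ell$, sum the increments of $M_j/\sqrt{\nu_j}$ after time $i_j$. Stop before any increment that would take the accumulated conditional variance above one. Let $f_\ell\le1$ be the variance accumulated. For an empty slot, both the sum and $f_\ell$ are zero. Define $W_\ell$ as this sum plus $\sqrt{1-f_\ell}\,\Xi_\ell$, where the $\Xi_\ell$ are new independent standard normals.

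Whether increment $i$ contributes to a slot, and its coefficient, are determined by $(\mathcal F_{i-1},X_i,D_i)$. Integrating first over the $\Xi_\ell$ and then applying (10) backward in time gives

$$\mathbb E\exp\Big\{\sum_\ell a_\ell W_\ell-\tfrac12\sum_\ell a_\ell^2\Big\}=1\qquad\text{for all }a\in\mathbb R^{m'} .$$

Thus the $W_\ell$ are independent standard normals, and $\max_\ell W_\ell=(1+o_p(1))\sqrt{2L}$.

For a slot $\ell$ occupied by $j$, put

$$\bar\Lambda_\ell=\Lambda_j(N)\exp\Big\{\sqrt{\nu_j(1-f_\ell)}\,\Xi_\ell-\tfrac12\nu_j(1-f_\ell)\Big\}.$$

On $\mathcal E'$, no sum is stopped early, so

$$\log\bar\Lambda_\ell=\log\Lambda_j(i_j)+\sqrt{\nu_j}\,W_\ell-\nu_j/2,\qquad\log\Lambda_j(i_j)\ge-L^{3/4}-(x_j+\delta_N)L .$$

With probability tending to one, all slots are occupied. For the slot with the largest $W_\ell$, (11) then yields

$$\frac{\log\bar\Lambda_\ell}{L}\ge-x_j+2\sqrt{y_j}-y_j-o_p(1)\ge1-\beta+\epsilon\beta-o_p(1).$$

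**Step 5 (The truth has vanishing posterior probability).** Summing over occupied slots, $\mathbb E[\sum_\ell\bar\Lambda_\ell\mid\mathcal F_N]\le\sum_{j:Z_j=0}\Lambda_j(N)$. By Markov's inequality, this last sum is at least $L^{-1}\max_\ell\bar\Lambda_\ell$ with probability at least $1-1/L$. Therefore, with probability tending to one,

$$\Omega:=\frac{\pi}{1-\pi}\sum_{j:Z_j=0}\Lambda_j(N)\ge m^{\epsilon\beta-o_p(1)}.$$

The configurations obtained by changing one zero of the true $Z$ to a one have total posterior probability $\Omega\,\Pi(Z)$. Hence $\Pi(Z)\le1/\Omega\to0$ in probability. For any estimator $\hat Z$ and any $a>0$,

$$\mathbb P(\hat Z=Z)\le\mathbb P(\Pi(Z)>a)+\mathbb E\big[\Pi(\hat Z)\mathbb 1\{\Pi(\hat Z)\le a\}\big]\le o(1)+a .$$

Letting $a\downarrow0$ completes the proof. ∎

## G Proof of Corollary 1

(a) The vector $u_j=\chi u_j^*$ is feasible. If $v\le1-u_j^*$, then $J_j(v)=J_j^*$, so the corresponding value of $\Psi$ is at most $\Psi(0,J_j^*)$. If $v\ge1-u_j^*$, monotonicity and homogeneity give $I_j(\chi u_j^*,v)\ge\chi J_j^*$, so that value is at most $\beta/(\chi J_j^*)=\Psi(0,J_j^*)$.

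Thus every $R_j$ attains its minimum at this vector. The formula follows from $J_j^*=m/\mathbb V_j(e_j^{\rm Ney})$.

(b) Every feasible vector has a coordinate at most $\bar u$, and $R$ is nonincreasing, so $r_N^*=R(\bar u)$.

We have $J^*>F(\bar u)$. For $0\le v\le1-\bar u$, we also have $I(\bar u,v)>0$ and $J(v)\ge F(\bar u)$. Lemma 1(a) and compactness give $R(\bar u)<\Psi(0,F(\bar u))=r^{\rm fix}$.

For $v$ slightly below $1-\bar u$, the ratio $I(\bar u,v)/J(v)$ is close to one. There $\Psi=\beta/I(\bar u,v)>\beta/F(\bar u)$, which proves the other strict inequality.

For a non-adaptive design, the values $u_j(N)$ are deterministic. Choose $a>0$ such that $F(u)\le F(\bar u)/(1-\epsilon)$ for $u\le\bar u+a$. By the budget constraint, at least a fraction $a/(\bar u+a)$ of the subgroups have $u_j(N)\le\bar u+a$. For these subgroups,
$$\Psi\big(0,F(u_j(N))\big)\ge(1-\epsilon)r^{\rm fix}.$$
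Appendix F now applies with $r^{\rm fix}$ in place of $r_N^*$, using these subgroups in Step 3 with $i_j=0$ and $(I,J)=(0,F(u_j(N)))$. ∎

## H Proof of Theorem 3

By Theorem 1, it suffices to treat the deterministic set $A=\mathcal T_1$. By Lemma 2, we may restrict to a Stage 0 event on which $\max_{j,d}|\hat\mu_{jd}-\mu_{jd}|=o(1)$.

Let $e_j^{(t)}$ be the assignment probability of subgroup $j$ in Stage $t$. Conditionally on the earlier stages, the variables $\phi_i$ in that stage are i.i.d. with mean $\tau_A$ and variance

$$(1+o(1))\,p_A^{-2}\sum_{j\in A}p_j^2\,\mathbb V_j(e_j^{(t)})\asymp p_A^{-1}. \tag{12}$$

Their centered absolute $q$-th moment is $O(p_A^{1-q})$. The Lyapunov ratio is therefore $O((Np_A)^{1-q/2})$, which tends to zero because $Np_A\ge\kappa n$. This gives the conditional central limit theorem and ratio consistency of the sample variance.

Hence the conditional characteristic function of $(\bar\phi_t-\tau_A)/s_t$ converges in probability to that of $\mathcal N(0,1)$. Successive conditioning over the finitely many stages shows that these $T-1$ statistics converge jointly to independent standard normals. The first claim follows from

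$$\frac{\tilde\tau_A-\tau_A}{\widehat{\rm se}_A}=\frac1{\sqrt{T-1}}\sum_{t=2}^T\frac{\bar\phi_t-\tau_A}{s_t}.$$

In case (a) with $\beta<1$, (7) shows that every typical member of $A$ is promoted at the first review. These members make up a fraction $1-o_p(1)$ of $A$, both by count and, under Assumption 2, by population weight.

For such a subgroup, the argument of $\hat F_j$ in line 5 of Algorithm 1 is within $1/T$ of $h_j$. Lemmas 1 and 2 give $F_j(h_j)\ge J_j^*-C/T$, and hence
$$\mathbb V_j(e_j^{(t)})\le(1+C/T)\,\mathbb V_j(e_j^{\rm Ney}),\qquad 2\le t\le T.$$
The other members contribute a fraction $o_p(1)$ of (12). The variance bound follows because each stage has $N'/T$ participants, $\widehat{\rm se}_A^2\le\max_ts_t^2/(T-1)$, and $NT/\{N'(T-1)\}\to(T+2)/(T-1)$. ∎
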